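# The price of the denominator in copula-based regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

With $d\ge2$ covariates, the copula representation of a regression function is a ratio, and smoothness of the copula does not keep its denominator away from zero. We determine what this costs in prediction risk when the copula density ranges over a sufficiently large Hölder ball of order $s\ge1$. For every continuous response distribution with a moment of order greater than two, the minimax risk has exact order $\delta_nS(\delta_n^{1/(s+1)})^2$. Here $\delta_n=n^{-s/(s+d)}$, and $S(t)$ is the gap between the upper and lower expected shortfalls of the response at level $t$. If the covariate distribution is known and the response has more than $2+2s/d$ moments, the shortfall factor disappears. For $s=2$, the Bernstein copula regression estimator of degree $k\asymp n^{2/(d+2)}$ attains the minimax rate for bounded, Gaussian and exponential responses. A simple variant attains it for every continuous response with more than two moments.

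**Key words:** Copula-based regression; Bernstein copula density estimator; minimax rate; expected shortfall; Hellinger distance; semi-supervised learning.

## 1 Introduction

The regression function of a response $Y$ on covariates $\boldsymbol X=(X_1,\dots,X_d)^\top$ is determined by the marginal distributions and the copula density $c$ of $(Y,\boldsymbol X)$. Noh, El Ghouch and Bouezmarni (2013) built an estimator on this fact with a parametric model for $c$. Dette, Van Hecke and Volgushev (2014) showed that it is fragile under misspecification. Bouezmarni, Funke and Camirand Lemyre (2014) then replaced the parametric model by the Bernstein estimator of Sancetta and Satchell (2004), assuming that $c$ is twice continuously differentiable. They studied consistency and pointwise asymptotic normality for a split-sample version of their estimator.

The representation divides by the copula density $c^{\boldsymbol X}$ of the covariates. This density equals one for a single covariate or for independent covariates. In general it can be very small on a large set, and there a smooth copula can produce a large and rapidly varying regression function. On the other hand, predictions are seldom needed there. We therefore ask: *how well can $Y$ be predicted when the copula density is smooth and nothing is assumed about the denominator? Does it help to know the denominator?*

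For $d\ge2$, smoothness $s\ge1$ and responses with more than two moments, we find two separate costs. Because the denominator can be small, the usual rate $n^{-2s/(2s+d)}$ of Stone (1982) deteriorates to $n^{-s/(s+d)}$ or worse. Because it must be estimated, a further factor arises from the tails of $Y$. This factor is bounded for a bounded response, logarithmic for a Gaussian response, and a power of $n$ under a bound on a finite moment.

Later nonparametric work on this representation includes Janssen, Swanepoel and Veraverbeke (2016), Kaiser and Trutschnig (2025) and Schärer and Trutschnig (2026). These papers treat one covariate, so no denominator occurs. Theory for degenerate designs, such as Gaïffas (2005) and Bertin, Lacour and Rivoirard (2016), imposes smoothness on the conditional object itself, which our model does not.

The closest earlier result is that of Birgé (1986). He showed that the squared Hellinger risk for smooth densities deteriorates to $n^{-s/(s+d)}$ when they are not bounded below. For bounded responses our rate is the regression counterpart of his, and we borrow his device of placing perturbations in a region of low density. See also Patschkowski and Rohde (2016) for density estimation in such regions. That the covariate distribution can improve rates in models linking it to the regression function is known from Singh, Nowak and Zhu (2008) and Azizyan, Singh and Wasserman (2013), under cluster-type assumptions. To our knowledge, the dependence on the response distribution, the gap between known and unknown denominators, and the optimality of the Bernstein estimators are new.

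Section 2 describes the problem and the estimators. Section 3 states the results, Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2 Copula-based regression and Bernstein estimators

Let $Y,X_1,\dots,X_d$ have continuous distribution functions $F_0,\dots,F_d$. Put $Q=F_0^{-1}$, $V=F_0(Y)$ and $\boldsymbol U=(F_1(X_1),\dots,F_d(X_d))$. We identify functions of $\boldsymbol x$ with functions of $\boldsymbol u$ through $x_j=F_j^{-1}(u_j)$. Writing $D$ for $c^{\boldsymbol X}$, the regression function is

$$m=\frac eD,\qquad e(\boldsymbol u)=\int_0^1Q(v)c(v,\boldsymbol u)\,dv,\qquad D(\boldsymbol u)=\int_0^1c(v,\boldsymbol u)\,dv. \tag{1}$$

We observe $n$ independent copies of $(Y,\boldsymbol X)$. The loss is the excess squared prediction error

$$\|\hat m-m\|^2=\int(\hat m-m)^2\,dP_{\boldsymbol X}=\int(\hat m-m)^2D\,d\boldsymbol u .$$

Let $R_{i0}$ be the rank of $Y_i$, $R_{ij}$ the rank of $X_{ij}$, and $F_{nj}$ the empirical margins. For an integer $k$, define the Beta densities

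$$\beta_a(z)=k\binom{k-1}{a}z^a(1-z)^{k-1-a},\qquad a=0,\dots,k-1 .$$

Given a second integer $k_0$, put $a_{i0}=\lfloor k_0(R_{i0}-1)/n\rfloor$, and $a_{ij}=\lfloor k(R_{ij}-1)/n\rfloor$ for $j\ge1$. We consider estimators of the form

$$\hat m(\boldsymbol x)=\frac{\sum_{i=1}^n\hat q_{a_{i0}}\prod_{j=1}^d\beta_{a_{ij}}(F_{nj}(x_j))}{\sum_{i=1}^n\prod_{j=1}^d\beta_{a_{ij}}(F_{nj}(x_j))},\qquad 0/0=0. \tag{2}$$

The empirical Bernstein copula density is $n^{-1}\sum_i\prod_{j=0}^d\beta_{a_{ij}}(u_j)$ with $k_0=k$. Hence the full-sample estimator of Bouezmarni, Funke and Camirand Lemyre (2014, equation (6)), which we denote by $\hat m_k^{B}$, is (2) with

$$k_0=k,\qquad \hat q_a=\frac1n\sum_{l=1}^nY_l\,\beta_a(F_{n0}(Y_l)).$$

We also study a grouped variant $\hat m_k^{G}$, which is (2) with

$$k_0=\lceil k^{1/3}\rceil,\qquad \hat q_a=k_0\int_{a/k_0}^{(a+1)/k_0}F_{n0}^{-1}(v)\,dv .$$

When $k_0$ divides $n$, this variant sorts the responses into $k_0$ equal groups and replaces each response by its group mean before smoothing.

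## 3 Main results

Let $\ell=\lceil s\rceil-1$. The Hölder ball $\mathcal H^s(L)$ on a closed unit cube consists of the functions whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, those of order $\ell$ being $(s-\ell)$-Hölder with constant $L$.

**Assumption A:**

(A.1) $d\ge2$, and all margins are continuous.

(A.2) $c\in\mathcal H^s(L)$, where $s\ge1$ and $L\ge L_0(s,d)$.

(A.3) $\mathbb E|Y|^p<\infty$ for some $p>2$.

The constant $L_0$ comes from Lemma 4 and is needed only for lower bounds. We write

$$\delta_n=n^{-s/(s+d)},\qquad t_n=\delta_n^{1/(s+1)},$$

and take $n$ large enough that $t_n\le1/4$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $s,d,L$ and, where it appears, $p$.

The tails of $Y$ enter through

$$S(t)=\frac1t\int_0^t\{Q(1-v)-Q(v)\}\,dv,$$

$$T(t)=\int_0^\infty\min\Big\{1,\frac{P(|Y|>y)}t\Big\}dy,\qquad T_*(t)=\int_0^\infty\min\Big\{1,\frac{P(|Y|>y)}t\Big\}^{1/2}dy .$$

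Thus $S(t)$ is the gap between the two expected shortfalls, and $T(t)$ is the mean of the largest fraction $t$ of the values of $|Y|$. Put $\Lambda=T_*(1)$, so that $\|Y\|_2\le\Lambda\le\frac p{p-2}\|Y\|_p$. For $t\le1/2$,

$$0<S(1/2)\le S(t)\le2T(t),\qquad T(t)\le S(t)+|Q(1/2)|. \tag{3}$$

Let $\mathcal P(F_0)$ be the set of laws satisfying (A.1) and (A.2) with response margin $F_0$. Let $\mathcal P_p$ be the union of these sets over all $F_0$ with $\|Y\|_p\le1$. Define

$$R_n(\mathcal P)=\inf_{\hat m}\sup_{P\in\mathcal P}\mathbb E\|\hat m-m\|^2 .$$

The first theorem gives the minimax rate for each response distribution separately.

**Theorem 3.1.** *Under Assumption A:*

*(i) $R_n(\mathcal P(F_0))\gtrsim\delta_nS(t_n)^2$. This remains true if all margins are known and $c$ is required to be strictly positive.*

*(ii) There is an estimator, depending only on $s$, $L$ and the data, with $\mathbb E\|\hat m-m\|^2\lesssim\delta_n\{T(t_n)^2+\Lambda^2\}$.*

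*By (3), with constants that may also depend on $F_0$,*

$$R_n(\mathcal P(F_0))\asymp\delta_n\,S\big(\delta_n^{1/(s+1)}\big)^2 .$$

*In particular, the rate $\delta_n$ is attainable if and only if $Y$ is bounded.*

Now let $R_n^\circ$ denote the minimax risk when the estimator may also use the true law $P_{\boldsymbol X}$, and hence the true denominator.

**Theorem 3.2.** *Let $2<p\le\infty$ and $p^*=2+2s/d$. Then*

$$R_n(\mathcal P_p)\asymp n^{-\frac s{s+d}\left(1-\frac2{p(s+1)}\right)},\qquad 
R_n^\circ(\mathcal P_p)\asymp\begin{cases}n^{-\frac s{s+d}},&p>p^*,\\[1mm] n^{-\frac{s+1-2/p}{s+d+1}},&p<p^*.\end{cases}$$

*At $p=p^*$ we have $\delta_n\lesssim R_n^\circ(\mathcal P_p)\lesssim\delta_n\log^2n$. Moreover, $R_n^\circ(\mathcal P(F_0))\asymp\delta_n$ for each continuous $F_0$ with a moment of order greater than $p^*$, with constants depending on $F_0$.*

So knowing the covariate distribution improves the rate by a power of $n$ for every finite $p>2$. The last theorem concerns the explicit estimators of Section 2. They use neither sample splitting nor a truncated denominator.

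**Theorem 3.3.** *Under Assumption A with $s=2$, for $2\le k\le n^{2/3}$,*

$$\mathbb E\|\hat m^B_k-m\|^2\lesssim T_*(1/k)^2\Big(\frac1k+\frac{k^{d/2}}n\Big),$$

$$\mathbb E\|\hat m^G_k-m\|^2\lesssim\{T(k^{-1/3})^2+\Lambda^2\}\Big(\frac1k+\frac{k^{d/2}}n\Big).$$

*Take $k\asymp n^{2/(d+2)}$. Then $\hat m_k^G$ attains the rate of $R_n$ on every $\mathcal P(F_0)$ satisfying (A.3), and on every $\mathcal P_p$ with $p>2$. The estimator $\hat m_k^B$ attains it on $\mathcal P(F_0)$ whenever $T_*(t^3)=O(S(t))$ as $t\to0$.*

**Remark 1.** The level $t_n$ has a simple explanation. Local changes of size $\delta_n$ in $D$ cannot be detected where $D\asymp\delta_n$. At such points, smoothness allows a fixed share of the conditional law of $V$ to lie in a tail of width $t_n$, because a bump of width $t_n$ and height $t_n^s$ has mass $\delta_n$. An undetectable change in the remaining mass then moves $m$ by an amount of order $S(t_n)$.

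**Remark 2.** At a fixed interior point with $D>0$, squared bias $k^{-2}$ and variance $k^{d/2}/n$ balance at $k\asymp n^{2/(d+4)}$. Theorem 3.3 uses a larger degree because regions with $D\asymp1/k$ raise the bound on the integrated squared bias to $1/k$.

## 4 Examples

We illustrate the theorems by evaluating their rates for $s=d=2$. If the margins were known and $D$ were bounded away from zero, the classical rate $n^{-2/3}$ would be attainable in every row below.

| Response | $P_{\boldsymbol X}$ known | $P_{\boldsymbol X}$ unknown | Latter rate attained by |
|---|---|---|---|
| bounded | $n^{-1/2}$ | $n^{-1/2}$ | $\hat m^B_k$, $\hat m_k^G$ |
| Gaussian | $n^{-1/2}$ | $n^{-1/2}\log n$ | $\hat m^B_k$, $\hat m_k^G$ |
| exponential | $n^{-1/2}$ | $n^{-1/2}\log^2n$ | $\hat m^B_k$, $\hat m_k^G$ |
| class $\mathcal P_6$ | $n^{-1/2}$ | $n^{-4/9}$ | $\hat m_k^G$ |
| class $\mathcal P_3$ | $n^{-7/15}$ | $n^{-7/18}$ | $\hat m_k^G$ |

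Here $k\asymp\sqrt n$. We have used that $S(t)$ and $T_*(t)$ both have order $\sqrt{\log(1/t)}$ for a Gaussian margin, and order $\log(1/t)$ for an exponential margin.

## 5 Conclusion

With several covariates, a smooth copula density guarantees less than a smooth regression function. Under Assumption A, the minimax prediction risk is that of half the smoothness, multiplied by a squared expected shortfall. For two derivatives, a Bernstein estimator attains it.

Two points are not settled here. We leave a logarithmic gap for known denominators at the single value $p=p^*$. We also do not know whether the ungrouped estimator $\hat m_k^B$ is rate optimal for polynomial tails.

## Appendix

## 6 Auxiliary lemmas

For $Z=\psi(Y)$, define $e_Z$ and $m_Z=e_Z/D$ by replacing $Q$ with $\psi\circ Q$ in (1). Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ for nonnegative $f,g$. The definition of $T$ gives three facts.

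(T1) $T(t)$ is nonincreasing and $tT(t)$ is nondecreasing.

(T2) $\int|Q|w\le T(t)$ whenever $0\le w\le1/t$ and $\int w\le1$.

(T3) $|y|\le T(t)$ whenever $P(|Y|\ge|y|)\ge t$.

They also hold for empirical distributions, whose functionals we mark with a hat. For a sample of size $n'$, Minkowski's inequality gives

$$W:=\int_0^1|\hat Q-Q|=\int_{\mathbb R}|\hat F_0-F_0|,\qquad \mathbb EW^2\le4\Lambda^2/n'. \tag{4}$$

**Lemma 1.** *(a) We have $\sup_vc(v,\boldsymbol u)\lesssim D(\boldsymbol u)^{s/(s+1)}$. If $s=2$, then also $\sup_v|\partial_vc(v,\boldsymbol u)|\lesssim D(\boldsymbol u)^{1/3}$.*

*(b) If $|Z|\le B$ and $0<t\le1$, then*

$$\|m_Z-m\|^2\lesssim\int_{D>t^{s+1}}\frac{(e_Z-e)^2}D\,d\boldsymbol u+t^{s+1}\{B^2+T(t)^2\}.$$

*Proof.* (a) Suppose $D>0$, the other case being trivial. On any interval of length $r\le1$, the function $c(\cdot,\boldsymbol u)$ is within $O(r^s)$ of a Taylor polynomial of degree $\ell$. The mean absolute value of that polynomial on the interval is $O(D/r+r^s)$. Equivalence of norms on polynomials gives $c\lesssim D/r+r^s$ there. For $s=2$ it also gives $|\partial_vc|\lesssim D/r^2+r$. Take $r=(D/L)^{1/(s+1)}\le1$.

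(b) Suppose $0<r:=D^{1/(s+1)}\le t$. By (a), the conditional density $c/D$ is $O(1/r)$, so $|m|\lesssim T(r)$ by (T2). Since $s\ge1$, (T1) gives

$$Dm^2\lesssim r^{s-1}\{rT(r)\}^2\le t^{s+1}T(t)^2 .$$

At the same points $Dm_Z^2\le t^{s+1}B^2$. ■

For a pair $f=(f_+,f_-)$ of nonnegative functions, put $\mathsf r(f)=(f_+-f_-)/(f_++f_-)$, with $0/0=0$. If $|\psi|\le B$ and $Z=\psi(Y)$, the functions

$$f_\pm=\tfrac12(D\pm e_Z/B)=\int_0^1\tfrac12\{1\pm\psi(Q(v))/B\}\,c(v,\cdot)\,dv \tag{5}$$

are nonnegative and belong to $\mathcal H^s(L)$, and $m_Z=B\,\mathsf r(f)$.

**Lemma 2.** *With $f$ as in (5), every nonnegative pair $g$ satisfies $\|B\,\mathsf r(g)-m_Z\|^2\le4B^2\sum_\pm H^2(g_\pm,f_\pm)$.*

*Proof.* Fix $\boldsymbol u$ and write $(\sqrt{f_+},\sqrt{f_-})=\sqrt D(\cos\alpha,\sin\alpha)$. Let $\alpha'$ be the corresponding angle for $g$, with $\alpha'=\pi/4$ if $g=0$. Then

$$|\mathsf r(f)-\mathsf r(g)|=|\cos2\alpha-\cos2\alpha'|\le2|\sin(\alpha-\alpha')|.$$

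The quantity $\sqrt D|\sin(\alpha-\alpha')|$ is the distance from $(\sqrt{f_+},\sqrt{f_-})$ to a line containing $(\sqrt{g_+},\sqrt{g_-})$. Square and integrate. ■

Let $G_j$ be the empirical distribution function of the $U_{ij}$ in the sample being used, and put $\boldsymbol G(\boldsymbol u)=(G_1(u_1),\dots,G_d(u_d))$. As a function of $\boldsymbol x$, this is the observable vector of empirical margins.

**Lemma 3.** *If $0\le f\in\mathcal H^s(L)$ and $\boldsymbol G$ is based on at least $n/4$ observations, then $\mathbb EH^2(f\circ\boldsymbol G,f)\lesssim\delta_n$.*

*Proof.* For $s\le2$, use $(\sqrt a-\sqrt b)^2\le|a-b|$ and the Lipschitz property of $f$. The resulting bound $n^{-1/2}$ is at most $\delta_n$ because $s\le d$.

For $s>2$ we use a boundary version of the inequality of Glaeser (1963). Put $a=|\partial_jf(\boldsymbol u)|\le L$ and $\rho=u_j(1-u_j)$. A step of length $\rho a/L$ in the descending direction of coordinate $j$ stays in the cube. Therefore $0\le f-\rho a^2/L+\rho^2a^2/(2L)$, which gives

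$$u_j(1-u_j)(\partial_jf)^2\le2Lf .$$

Write $f(\boldsymbol G(\boldsymbol u))-f(\boldsymbol u)=A_1+A_2$, where $A_1=\nabla f\cdot(\boldsymbol G(\boldsymbol u)-\boldsymbol u)$. Then $\mathbb EA_1^2\lesssim f/n$ and $\mathbb E|A_2|\lesssim1/n$. Finally,

$$\big(\sqrt{f\circ\boldsymbol G}-\sqrt f\big)^2\le\min\{(A_1+A_2)^2/f,\ |A_1+A_2|\}\le4A_1^2/f+2|A_2|.$$

At interior zeros of $f$ we have $A_1=0$, and the bound $|A_2|$ applies. ■

The next lemma supplies all the lower bounds.

**Lemma 4.** *Let $0<h\le1/3$. Let $\gamma,\lambda$ be smooth functions on $[0,1]$ such that*

$$2|\lambda|\le\gamma\le1,\qquad\gamma\in\mathcal H^s(K),\qquad|\lambda^{(r)}|\le Kh^{s-r}\quad(0\le r\le\ell+1),$$

*where $K$ depends only on $s$. Suppose $\Gamma=\int\gamma$ satisfies $0<n\Gamma h^d\le2$. If $L\ge L_0(s,d)$, then*

$$R_n(\mathcal P(F_0))\gtrsim\frac{A^2}\Gamma,\qquad A=\Big|\int Q\lambda-\frac1\Gamma\int Q\gamma\int\lambda\Big| .$$

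*The bound holds on a subfamily with fixed margins and $c\ge\gamma/2$. If $\int\lambda=0$, it also holds for $R_n^\circ$.*

*Proof.* Fix a smooth $b:[0,1]\to[-1,1]$ with $\int b=0$, equal to $1$ on $[0,1/3]$ and to $-1$ on $[2/3,1]$. Fix a nonzero smooth $\eta$ supported in $(0,1)$, with $|\eta|\le1$ and $\int\eta=0$.

The cube $[0,1/3]\times[2/3,1]\times[0,1/3]^{d-2}$ contains $M\ge(6h)^{-d}$ cubes of side $h$ with disjoint interiors. Let $\eta_i$ be $\eta^{\otimes d}$ translated and rescaled to the $i$th cube. For $\omega\in\{-1,1\}^M$, define

$$c_\omega(v,\boldsymbol u)=1+\{1-\gamma(v)\}b(u_1)b(u_2)+\lambda(v)\sum_{i=1}^M\omega_i\eta_i(\boldsymbol u).$$

Then $c_\omega\ge\gamma/2$. Integrating over either $u_1$ or $u_2$ gives $1$, so $c_\omega$ is a copula density. The derivatives of order $r\le\ell+1$ of the last term are $O(h^{s-r})$. Hence $c_\omega\in\mathcal H^s(L_0)$ for some $L_0(s,d)$. Give the covariates uniform margins. If $\int\lambda=0$, their joint law does not depend on $\omega$.

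On the $i$th cube, $D_\omega\ge\Gamma/2$ and

$$m_\omega=\frac{\int Q\gamma+\omega_i\eta_i\int Q\lambda}{\Gamma+\omega_i\eta_i\int\lambda}.$$

The two possible values differ by at least $2|\eta_i|A/\Gamma$.

If $\omega,\omega'$ differ in one coordinate, the $\chi^2$ divergence for one observation is at most $h^d\int8\lambda^2/\gamma\le2\Gamma h^d\le4/n$. The Kullback–Leibler divergence of the samples is thus at most $4$. Every test between them has sum of error probabilities at least $e^{-4}/2$ (Tsybakov 2009, Lemma 2.6). Averaging over $\omega$ and summing over the cubes, as in Assouad's lemma, bounds the maximal risk below by a constant times $\Gamma\cdot Mh^d\cdot(A/\Gamma)^2$. ■

## 7 Proofs of the theorems

For a given $t$, write $z_1(v)=v/t$ and $z_2(v)=(1-v)/t$.

### 7.1 Lower bounds in Theorems 3.1 and 3.2

Fix a smooth nonincreasing $\phi$ on $[0,\infty)$ with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. Put $\Phi=\int\phi\le1$ and $\bar Q_i=(\Phi t)^{-1}\int Q\,\phi(z_i)$. Both $\phi(v/t)$ and $Q(1-v)-Q(v)$ are nonincreasing, so Chebyshev's integral inequality gives $\bar Q_2-\bar Q_1\ge S(t)$.

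*Unknown denominator.* Let $t=t_n$, and choose $i$ with $|\bar Q_i-\mathbb EY|\ge S(t)/2$. Apply Lemma 4 with

$$h=\delta_n^{1/s},\qquad\gamma=\delta_n+t^s\phi(z_i),\qquad\lambda=\delta_n/2 .$$

Here $\Gamma=(1+\Phi)\delta_n$, $n\Gamma h^d=1+\Phi$, and

$$A=\frac{\delta_n\Phi}{2(1+\Phi)}|\bar Q_i-\mathbb EY| .$$

This proves Theorem 3.1(i).

*Known denominator.* Put $\theta=n^{-1/(s+d+1)}\le t_n$ and let $\theta\le t\le1/3$. Then $h=(nt)^{-1/(s+d)}\le t$. Apply Lemma 4 with

$$\gamma=h^s\{\phi(z_2)+\phi(z_1)\},\qquad\lambda=\tfrac12h^s\{\phi(z_2)-\phi(z_1)\}.$$

Now $\int\lambda=0$, $\Gamma=2\Phi th^s$, $n\Gamma h^d=2\Phi$ and $A\ge\Phi th^sS(t)/2$. Therefore

$$R_n^\circ(\mathcal P(F_0))\gtrsim th^sS(t)^2=\delta_nt^{d/(s+d)}S(t)^2. \tag{6}$$

Taking $t=1/3$ gives the lower bound for fixed $F_0$.

*Moment classes.* The quantile function $Q(v)=\frac12v+\frac12t^{-1/p}\mathbb 1(v>1-t)$ defines a continuous distribution with $\|Y\|_p\le1$ and $S(t)\ge t^{-1/p}/2$. Use it with $t=t_n$ in Theorem 3.1(i), and with $t=1/3$ and $t=\theta$ in (6). Since $\delta_n\theta^{d/(s+d)}=\theta^{s+1}$, this gives the remaining lower bounds. ■

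### 7.2 Proof of Theorem 3.1(ii)

Split the sample into three parts, each of size at least $n/4$. Write $t=t_n$, $\delta=\delta_n$ and $T=T(t)$. Since $d\ge2>2s/(s+1)$,

$$1/(nt^2)\le\delta. \tag{7}$$

*Step 1: a bounded substitute for the response.* We replace each tail of $Q$ by a bounded function with the same low-order moments in $v$.

Let $\chi(z)=\min\{1,(2-z)_+\}$. Choose Lipschitz functions $\varphi_0,\dots,\varphi_\ell$ on $[0,\infty)$, vanishing on $[1,\infty)$, with $\int\varphi_r(z)z^{r'}dz=\mathbb 1(r=r')$ for $r'\le\ell$. Suitable polynomials times $(1-z)_+$ will do. For $i=1,2$ and $r\le\ell$, define

$$\mu_{ir}=\frac1t\int_0^1Q\,\chi(z_i)z_i^r\,dv,$$

$$\Psi(y,v,\mu)=y\{1-\chi(z_1(v))-\chi(z_2(v))\}+\sum_{i,r}\mu_{ir}\varphi_r(z_i(v)).$$

Put $Z=\Psi(Y,V,\mu)$. The first term of $\Psi$ vanishes unless $t<v<1-t$. Thus (T2) and (T3) give $|\mu_{ir}|\lesssim T$ and $|Z|\lesssim T$.

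The function $Q(v)-\Psi(Q(v),v,\mu)$ is a sum of two pieces, one for each $i$. Each piece is supported on an interval of length $2t$, has $L^1$ norm $O(tT)$, and is orthogonal to polynomials of degree at most $\ell$. Taylor expansion of $c(\cdot,\boldsymbol u)$ therefore gives $|e_Z-e|\lesssim t^{s+1}T=\delta T$. By Lemma 1(b),

$$\|m_Z-m\|^2\lesssim\delta T^2. \tag{8}$$

*Step 2: estimating the substitute.* From the first subsample compute $\hat F_0$, $\hat Q$ and the corresponding $\hat\mu$. Put $\hat\psi(y)=\Psi(y,\hat F_0(y),\hat\mu)$ and $\hat B=\sup|\hat\psi|$. As in Step 1, $\hat B\lesssim\hat T(t)\le T+W/t$. Hence $\mathbb E\hat B^2\lesssim T^2+\Lambda^2$ by (4) and (7).

For an independent response $Y$, put $\hat Z=\hat\psi(Y)$. The Lipschitz property of $\chi$ and of the $\varphi_r$ gives

$$|\hat Z-Z|\lesssim\frac{(|Y|+T)\,|\hat F_0(Y)-F_0(Y)|+W}t .$$

Regard $\hat\psi$ as fixed in the definition of $m_{\hat Z}$. By Jensen's inequality, (4) and (7),

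$$\mathbb E\|m_{\hat Z}-m_Z\|^2\le\mathbb E(\hat Z-Z)^2\lesssim\delta(T^2+\Lambda^2). \tag{9}$$

*Step 3: least squares over ratios.* The nonnegative members of $\mathcal H^s(L)$ on $[0,1]^d$ have a sup-norm $\delta$-net $\mathcal N$ of nonnegative functions with $\log|\mathcal N|\lesssim\delta^{-d/s}=n\delta$ (Kolmogorov and Tikhomirov 1959). Compute $\boldsymbol G$ from the second subsample. On the third subsample, let $\hat m$ be the least squares fit to the responses $\hat\psi(Y_i)$ over the class

$$\mathcal G=\{\hat B\,\mathsf r(g_+,g_-)\circ\boldsymbol G:\ g_\pm\in\mathcal N\}.$$

We use the following oracle inequality (Györfi, Kohler, Krzyżak and Walk 2002, Theorem 7.1). Suppose the responses and the members of a fixed finite class $\mathcal G$ are bounded by $B$. Then least squares on $n'$ observations has risk at most twice the smallest loss in $\mathcal G$, plus $O\{B^2(1+\log|\mathcal G|)/n'\}$.

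Condition on the first subsample, and suppose $\hat B>0$, the other case being trivial. Let $f_\pm$ be given by (5) for $\hat\psi$ and $\hat B$, and choose $g_\pm\in\mathcal N$ within $\delta$ of $f_\pm$. Then $H^2(g_\pm\circ\boldsymbol G,f_\pm\circ\boldsymbol G)\le\delta$. By Lemmas 2 and 3, the corresponding member of $\mathcal G$ has expected squared distance $O(\hat B^2\delta)$ from $m_{\hat Z}$.

The oracle inequality now gives $\mathbb E\|\hat m-m_{\hat Z}\|^2\lesssim\delta\,\mathbb E\hat B^2$. Combine this with (8) and (9). ■

### 7.3 Upper bounds in Theorem 3.2

The bound for $R_n(\mathcal P_p)$ follows from Theorem 3.1(ii) and $T(t)\le t^{-1/p}$. For $R_n^\circ$ it suffices, by inclusion and rescaling, to treat $\mathcal P_p$ with $p$ finite. The $\boldsymbol U_i$ and $D$ are now known.

Fix $Z=\psi(Y)$, $h\le1$ and a known bounded function $w$. Let $P$ range over the piecewise polynomials of degree $\ell$ on the grid of mesh $1/\lceil1/h\rceil$. Let $(g_l)$ be an orthonormal basis of the space $\{wP\}$ in $L^2(P_{\boldsymbol X})$, which has dimension $O(h^{-d})$. The projection estimator $\hat m_Z=\sum_lg_l\,n^{-1}\sum_iZ_ig_l(\boldsymbol U_i)$ satisfies

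$$\mathbb E\|\hat m_Z-m_Z\|^2\lesssim\inf_P\|wP-m_Z\|^2+\frac1{nh^d}\sup_{w(\boldsymbol u)\ne0}\mathbb E(Z^2\mid\boldsymbol U=\boldsymbol u). \tag{10}$$

Since $e_Z\in\mathcal H^s(L\,\mathbb E|Z|)$, some $P$ satisfies $|e_Z-P|\lesssim h^s\mathbb E|Z|$.

Put $\pi_j=2^{-jp}$ and $\epsilon=d/(s+d)-2/p$. Let $J$ be the largest integer with $\pi_J\ge\theta$. Write $Y=\sum_{j=0}^JZ^{(j)}+Z^*$, where

$$Z^{(0)}=Y\mathbb 1(|Y|\le1),\qquad Z^{(j)}=Y\mathbb 1(2^{j-1}<|Y|\le2^j),\qquad Z^*=Y\mathbb 1(|Y|>2^J).$$

*The bounded pieces.* For $Z=Z^{(j)}$ we have $\mathbb E|Z|\lesssim2^j\pi_j$. Take

$$h=(n\pi_j)^{-1/(s+d)},\qquad\tau=\pi_jh^s=\frac1{nh^d},\qquad w=\frac1{D+\tau}.$$

Since $|m_Z|\le2^j$, we get $|wP-m_Z|\lesssim2^j\tau/(D+\tau)$. Both terms in (10) are therefore $O(4^j\tau)=O(\delta_n\pi_j^\epsilon)$.

*The remainder.* For $Z=Z^*$ we have $\mathbb E|Z|\lesssim\theta^{1-1/p}$ and $\mathbb EZ^2\lesssim\theta^{1-2/p}$. Take $h=\theta$ and $w=\mathbb 1(D>\theta^{s+1})/D$. Where $w\ne0$, Lemma 1(a) gives

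$$\mathbb E(Z^2\mid\boldsymbol U)\lesssim D^{-1/(s+1)}\mathbb EZ^2\lesssim\theta^{-2/p}.$$

So the variance term is $O(\theta^{s+1-2/p})$. At the same points,

$$D(wP-m_Z)^2\lesssim\theta^{2s}(\mathbb E|Z|)^2/D\lesssim\theta^{s+1-2/p}.$$

Where $w=0$, Lemma 1(a) gives $Dm_Z^2\lesssim D^{(s-1)/(s+1)}(\mathbb E|Z|)^2\lesssim\theta^{s+1-2/p}$. The risk for $Z^*$ is thus $O(\theta^{s+1-2/p})=O(\delta_n\theta^\epsilon)$.

Adding the estimators and using Minkowski's inequality,

$$R_n^\circ(\mathcal P_p)\lesssim\delta_n\Big(\sum_{j=0}^J\pi_j^{\epsilon/2}+\theta^{\epsilon/2}\Big)^2 .$$

This has order $\delta_n$ if $p>p^*$, order $\delta_n\theta^\epsilon$ if $p<p^*$, and order $\delta_n\log^2n$ if $p=p^*$. ■

### 7.4 Proof of Theorem 3.3

Put $\varepsilon=1/k+k^{d/2}/n$. Since $d\ge2$, we have $k/n\le\varepsilon$ and $n^{-1/2}\le(1/k+k/n)/2\le\varepsilon$. We use the standard bounds

$$H^2\{\mathrm{Bin}(k,z'),\mathrm{Bin}(k,z)\}\le\frac{k(z'-z)^2}{z(1-z)},\qquad \max_a\beta_a(z)\le k,\qquad \max_a\beta_a(z)\lesssim\sqrt{\frac k{z(1-z)}}. \tag{11}$$

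Let $q_a=\int Q\beta_a$ for $\hat m_k^B$, and $q_a=k_0\int_{a/k_0}^{(a+1)/k_0}Q$ for $\hat m_k^G$. In both cases $q_a$ is nondecreasing in $a$, and $|q_a|\le B:=T(1/k_0)$ by (T2). Put $Z=q_{\lfloor k_0V\rfloor}$, and let $\bar m$ be (2) with $q$ in place of $\hat q$. Steps 1 and 2 prove that

$$\mathbb E\|\bar m-m_Z\|^2\lesssim B^2\varepsilon. \tag{12}$$

Let $\rho_a^\pm=(1\pm q_a/B)/2$. The true cell indices are $b_{i0}=\lfloor k_0V_i\rfloor$ and $b_{ij}=\lfloor kU_{ij}\rfloor$. Define

$$\hat f_\pm(\boldsymbol u)=\frac1n\sum_i\rho^\pm_{a_{i0}}\prod_{j=1}^d\beta_{a_{ij}}(G_j(u_j)),\qquad\tilde f_\pm(\boldsymbol u)=\frac1n\sum_i\rho^\pm_{b_{i0}}\prod_{j=1}^d\beta_{b_{ij}}(u_j).$$

Then $\bar m=B\,\mathsf r(\hat f)$. Let $f_\pm$ be as in (5). We drop the sign from the notation.

*Step 1: known margins.* We have $\mathbb E\tilde f=\mathcal Kf$, where $\mathcal Kf(\boldsymbol u)=\mathbb Ef(\boldsymbol\xi)$. The $\xi_j$ are independent, and $k\xi_j$ is a $\mathrm{Bin}(k-1,u_j)$ variable plus an independent uniform variable on $[0,1]$. Both $\mathbb E(\xi_j-u_j)$ and $\mathbb E(\xi_j-u_j)^2$ are $O(1/k)$. Taylor's formula gives

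$$\sup|\mathcal Kf-f|\lesssim1/k\qquad\text{for } f\in\mathcal H^2(L), \tag{13}$$

and hence $H^2(\mathcal Kf,f)\lesssim1/k$. The summands of $\tilde f$ are nonnegative and independent, so

$$\mathbb EH^2(\tilde f,\mathcal Kf)\le\int\frac{\operatorname{Var}\tilde f}{\mathbb E\tilde f}\le\frac1n\Big(\int_0^1\max_a\beta_a\Big)^d\lesssim\frac{k^{d/2}}n .$$

*Step 2: the effect of ranks.* Put $I_b=[b/k,(b+1)/k]$. Let $\mathcal E$ be the event that every set $G_j^{-1}(I_b)$ has length at most $8/k$. Each such set is a union of at most $2n/k$ consecutive uniform spacings. The event is certain for $k\le8$. Otherwise Chernoff's bound and $k\le n^{2/3}$ give

$$P(\mathcal E^c)\le dk\,P\{\mathrm{Bin}(n,8/k)\le2n/k\}\le dke^{-2n/k}\lesssim1/n .$$

Since $|\bar m-m_Z|\le2B$, the event $\mathcal E^c$ contributes $O(B^2/n)$ to (12).

The density $\beta_a$ is unimodal and at most $k$, so $\sum_b\sup_{I_b}\beta_a\le3k$. On $\mathcal E$ it follows that $\int\beta_a\circ G_j\le24$ for all $a,j$. By convexity of $H^2$ and by changing one factor at a time, we obtain on $\mathcal E$

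$$H^2(\hat f,\tilde f)\lesssim\frac1n\sum_i\Big\{|\rho_{a_{i0}}-\rho_{b_{i0}}|+\sum_{j=1}^dH^2(\beta_{a_{ij}}\circ G_j,\beta_{a_{ij}})+\sum_{j=1}^dH^2(\beta_{a_{ij}},\beta_{b_{ij}})\Big\}.$$

We bound the unconditional expectations of the three terms.

(i) The sets $\{i:a_{i0}<l\}$ and $\{i:b_{i0}<l\}$ are nested. Their sizes are $\lceil nl/k_0\rceil$ and $N_l\sim\mathrm{Bin}(n,l/k_0)$. The first term is thus at most

$$\frac1n\sum_l|\rho_l-\rho_{l-1}|\,\big|N_l-\lceil nl/k_0\rceil\big| .$$

Since $\rho$ is monotone with values in $[0,1]$, its expectation is $O(n^{-1/2})$.

(ii) Each rank cell holds at most $2n/k$ observations. For each $j$, the second term is therefore at most

$$2\int_0^1H^2\{\mathrm{Bin}(k-1,G_j(z)),\mathrm{Bin}(k-1,z)\}\,dz .$$

By (11), its expectation is at most $2k/n$.

(iii) The symmetrized Kullback–Leibler divergence between $\beta_{l-1}$ and $\beta_l$ equals $1/l+1/(k-l)$, and it dominates $H^2(\beta_{l-1},\beta_l)$. Sum square roots over the indices between $a$ and $b$, using $\sum_{l=x+1}^yl^{-1/2}\le2(y-x)/\sqrt y$. This gives

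$$H^2(\beta_a,\beta_b)\lesssim(a-b)^2/\nu_b,\qquad\nu_b=\min(b+1,k-b).$$

Given $U_{ij}=u\in I_b$, we have $R_{ij}-1\sim\mathrm{Bin}(n-1,u)$. So $\Delta=(R_{ij}-1)/n-u$ has conditional second moment at most $\sigma_b^2:=2\nu_b/(kn)$. If $\zeta(u)$ is the distance from $u$ to the nearer endpoint of $I_b$, then

$$(a_{ij}-b)^2\le2k^2\Delta^2+2\cdot\mathbb 1\{|\Delta|\ge\zeta(u)\}.$$

Chebyshev's inequality yields

$$\int_{I_b}\mathbb E\{(a_{ij}-b)^2\mid U_{ij}=u\}\,du\le2k\sigma_b^2+2\int_{I_b}\min\{1,\sigma_b^2/\zeta^2\}\le2k\sigma_b^2+8\sigma_b .$$

Dividing by $\nu_b$ and summing over $b$ gives $O(k/n+n^{-1/2})$.

All three terms are $O(\varepsilon)$. Step 1 and Lemma 2 now give (12).

*Step 3: the grouped estimator.* For both estimators, $|\hat m-\bar m|\le\max_a|\hat q_a-q_a|$. For $\hat m_k^G$ this maximum is at most $k_0W$, whose second moment is $O(\Lambda^2k/n)$ by (4).

Put $t=1/k_0$, and let $\Pi$ denote averaging over the $k_0$ cells in $v$. The two end cells contribute $O(tB)$ to $\int|Q-\Pi Q|$. So do the other cells together, because $Q$ is monotone and bounded by $B$ on $(t,1-t)$. By Lemma 1(a),

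$$|e_Z-e|=\Big|\int(Q-\Pi Q)(c-\Pi c)\,dv\Big|\lesssim Bt^2D^{1/3}.$$

Thus $(e_Z-e)^2/D\lesssim B^2t^3$ where $D>t^3$, and Lemma 1(b) gives $\|m_Z-m\|^2\lesssim B^2/k$. Since $B\le2T(k^{-1/3})$ by (T1), the bound for $\hat m_k^G$ follows from (12).

*Step 4: the ungrouped estimator.* Now $e_Z(\boldsymbol u)=\int Q\,\mathcal K[c(\cdot,\boldsymbol u)]\,dv$, with $\mathcal K$ acting on the single variable $v$. By (13), $|e_Z-e|\lesssim\mathbb E|Y|/k\le B/k$. Lemma 1(b) with $t=k^{-1/3}$ gives $\|m_Z-m\|^2\lesssim B^2/k$. Since $B\le T_*(1/k)$, it remains to show that

$$\mathbb E\max_a|\hat q_a-q_a|^2\lesssim(k/n)\,T_*(1/k)^2. \tag{14}$$

The function $|\beta_a'|/(2k)$ is at most $k$ and has integral at most one. Comparing the sum defining $\hat q_a$ with an integral, and using (T2), gives

$$\Big|\hat q_a-\int\hat Q\beta_a\Big|\le\frac1n\int|\hat Q||\beta_a'|\le\frac{2k}n\hat T(1/k).$$

For a nonnegative variable $\xi$ we have $\mathbb E\min(1,\xi)^2\le\min(1,\mathbb E\xi)$. Minkowski's inequality therefore gives $\mathbb E\hat T(1/k)^2\le T_*(1/k)^2$.

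Next, $\int Q\beta_a$ is the mean of the law with distribution function $y\mapsto P\{\mathrm{Bin}(k,F_0(y))>a\}$, and similarly for $\hat Q$. Hence

$$\max_a\Big|\int(\hat Q-Q)\beta_a\Big|\le\int_{\mathbb R}d_{TV}\{\mathrm{Bin}(k,F_{n0}(y)),\mathrm{Bin}(k,F_0(y))\}\,dy .$$

The total variation distance is at most the Hellinger distance, and also at most $k|F_{n0}(y)-F_0(y)|$. By (11), the second moment of the integrand is at most

$$(k/n)\min\{1,kF_0(y)(1-F_0(y))\}.$$

By Minkowski's inequality, the integral has $L^2$ norm at most $2\sqrt{k/n}\,T_*(1/k)$. This proves (14).

Finally, if $k\asymp n^{2/(d+2)}$, then $\varepsilon\asymp1/k\asymp\delta_n=t_n^3$. The optimality statements follow from (T1), (3) and the lower bounds of Section 7.1. ■
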